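# On the Continuity of the Scaling Path: A Short Proof via Transport Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling path of an infinite-width 2-layer neural network consists of the minimizers of an empirical risk that is penalized by the Wasserstein distance to a scaled initialization. Neumayer, Chizat, and Unser proved that this path is continuous and joins the rich regime to the kernel regime. Their proof rests on the theory of unbalanced optimal transport. We give a short proof that avoids this theory. It works with ordinary transport plans and uses only weak compactness, convex combinations, and Brenier's theorem. The argument also identifies the limit at vanishing scale and removes a continuity assumption on the loss, so that the kernel limit covers exact interpolation.

## 1 Introduction

The behavior of a wide neural network (NN) depends strongly on the scale of its initial weights. At large scales, training is described by the neural tangent kernel [5, 7]. At small scales, the features adapt to the data, which is known as the rich regime [14]. The scales in between are harder to analyze, and it is useful to have a variational model that covers all of them.

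**Scaling Path.** Such a model was proposed by Neumayer, Chizat, and Unser [11]. A distribution of weights $\mu\in\mathcal P_2(\mathbb R^p)$ defines the NN $\phi[\mu]=\int\phi(w,\cdot)\,\mathrm d\mu(w)$, where $\phi(w,\cdot)$ is a neuron. Given an initialization $\mu_0$, an empirical risk $\mathcal L$, and $\lambda>0$, the scaling path consists of the minimizers $f_\alpha^*$ of

$$
J_\alpha(f)=\mathcal L(f)+\lambda(1+\alpha^2)\inf\bigl\{W_2^2(\mu,S_{\alpha\#}\mu_0):\ \mu\in\mathcal P_2(\mathbb R^p),\ \phi[\mu]=f\bigr\},\tag{1}
$$

where $\alpha\ge0$, $S_\alpha(w)=\alpha w$, and $\inf\emptyset=\infty$. Their main theorem [11, Thm. 3.7] states that $f_\alpha^*$ depends continuously on $\alpha\in[0,\infty)$, uniformly on compact sets, and converges pointwise to the kernel solution as $\alpha\to\infty$.

**The Known Proof.** The only proof that we know of is the original one. It rewrites (1) in terms of the Hellinger–Kantorovich distance on the sphere. To lift measures back from the sphere [11, Prop. 2.4], it uses three formulations of this distance and the structure of optimal entropy-transport plans [10, Thms. 6.3 and 7.20]. The metric and compactness properties of the distance [9] then give existence and $\Gamma$-convergence at finite scales. A second $\Gamma$-convergence result, for one-sidedly continuous losses, treats $\alpha\to\infty$.

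**Our Approach.** We optimize over the joint law of an initial weight and a trained weight. The objective is then convex in this law and polynomial in $\alpha$. Three difficulties remain, and a convex combination resolves each of them.

- Second moments can escape to infinity. We restore the lost part by mixing in a dilated plan with a small weight $t$. The cost is $O(t)$, whereas the gain is of order $\sqrt t$. This step replaces all of the unbalanced theory.
- Uniqueness follows from Brenier's theorem, applied to the midpoint of two minimizers.
- At large scales, a competitor reproduces the kernel predictions only approximately. A mixture of $n+1$ competitors reproduces all $n$ of them exactly.

**Related Ideas.** From [11], we keep the projection to the sphere, the rescaled displacement at large scales, and the use of dominated convergence for the Taylor remainder. Dilations of plans are a basic tool in [9, 10], and the expansion (2) below is the elementary counterpart of the scaling identity in [8, Thm. 3.3]. A related attainment problem for plans with one prescribed marginal is studied in [6]. The midpoint argument is the usual proof of the strict convexity of $W_2^2(\cdot,\mu_0)$ [13], a property that is also used in [11]. The selection of a minimizer by a first-order term is classical [2, 3], and simplices are used in a similar way for the epi-convergence of convex functions [12, Ch. 7]. No result from these works enters our proofs.

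**Outline.** In Section 2, we rewrite (1) in terms of plans and prove three lemmas. We derive the main result, Theorem 3.4, in Section 3. In Section 4, two examples explain the role of its assumptions. We conclude in Section 5.

## 2 Neural Networks as Transport Plans

We write $\mathcal P_2$ for the probability measures with finite second moments and equip $C(\mathbb R^d)$ with the topology of uniform convergence on compact sets. We fix $\mu_0\in\mathcal P_2(\mathbb R^p)$ and a function $\phi\colon\mathbb R^p\times\mathbb R^d\to\mathbb R$ with the following properties.

- *Homogeneity:* $\phi(rw,x)=r^2\phi(w,x)$ for all $r\ge0$.
- *Regularity in $w$:* each $\phi(\cdot,x)$ is locally Lipschitz and differentiable $\mu_0$-a.e.
- *Regularity in $x$:* $\operatorname{Lip}(\phi(w,\cdot))\le\Lambda\|w\|^2$ for some constant $\Lambda$.

These properties hold in the setting of [11, Thm. 3.7], where $\mu_0$ is absolutely continuous. The second derivatives assumed there are not needed.

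As in [11], the risk is $\mathcal L(f)=\sum_{k=1}^nL(f(x_k),y_k)$, where each $L(\cdot,y_k)\colon\mathbb R\to[0,\infty]$ is proper, convex, and lower-semicontinuous. We assume that the problem is feasible, meaning that $\mathcal L(\phi[\mu])<\infty$ for some $\mu\in\mathcal P_2(\mathbb R^p)$. For uniqueness, we shall use the half-space condition

$$
\mu_0(\{w:w^T\theta>0\})>0\qquad\text{for all }\theta\in\mathbb S^{p-1}.\tag{H}
$$

It says that every open hemisphere meets the support of the angular part of $\mu_0$. This is exactly the support condition in [11, Prop. 2.4 and Lem. 3.2].

### 2.1 Formulation in Terms of Plans

A *plan* is a measure $\pi\in\mathcal P_2(\mathbb R^p\times\mathbb R^p)$, in the variables $(w,v)$, whose first marginal is $\mu_0$. Its network, second moment, and correlation are

$$
f_\pi=\int\phi(v,\cdot)\,\mathrm d\pi,\qquad M(\pi)=\int\|v\|^2\,\mathrm d\pi,\qquad C(\pi)=\int w^Tv\,\mathrm d\pi .
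$$

All three are affine in $\pi$. With $m_0=\int\|w\|^2\,\mathrm d\mu_0$, the transport cost at scale $\alpha$ is

$$
D_\alpha(\pi)=\int\|v-\alpha w\|^2\,\mathrm d\pi=M(\pi)-2\alpha C(\pi)+\alpha^2m_0.\tag{2}
$$

Note that $C^2\le m_0M$ and $M\le2D_\alpha+2\alpha^2m_0$. The infimum of $D_\alpha$ over the plans with second marginal $\mu$ is $W_2^2(\mu,S_{\alpha\#}\mu_0)$. Hence,

$$
J_\alpha(f)=\inf\{E_\alpha(\pi):f_\pi=f\},\qquad\text{where}\quad E_\alpha(\pi)=\mathcal L(f_\pi)+\lambda(1+\alpha^2)D_\alpha(\pi).\tag{3}
$$

The functional $E_\alpha$ is convex, and $e_\alpha=\inf E_\alpha=\inf J_\alpha$ is finite.

To each plan, we associate the positive measure $\Pi_2(\pi)$ on $\mathbb S^{p-1}$ given by

$$
\int\psi\,\mathrm d\Pi_2(\pi)=\int\|v\|^2\psi(v/\|v\|)\,\mathrm d\pi,\qquad\psi\in C(\mathbb S^{p-1}),\tag{4}
$$

where the integrand is extended continuously by $0$ at $v=0$. Its total mass is $M(\pi)$, and $f_\pi=\int\phi(\theta,\cdot)\,\mathrm d\Pi_2(\pi)(\theta)$ by homogeneity. Finally, for two plans $\gamma,\sigma$ and $t\in(0,1)$, we define the plan

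$$
\gamma\oplus_t\sigma=(1-t)\Bigl(w,\frac{v}{\sqrt{1-t}}\Bigr)_{\#}\gamma+t\Bigl(w,\frac{v}{\sqrt t}\Bigr)_{\#}\sigma .
$$

The integrand in (4) is 2-homogeneous in $v$, whereas $w^Tv$ is 1-homogeneous. Therefore,

$$
\Pi_2(\gamma\oplus_t\sigma)=\Pi_2(\gamma)+\Pi_2(\sigma),\qquad C(\gamma\oplus_t\sigma)=\sqrt{1-t}\,C(\gamma)+\sqrt t\,C(\sigma).\tag{5}
$$

### 2.2 Properties of Plans

We first use (5) to repair the loss of second moments under weak limits.

**Lemma 2.1 (Compactness).** *Let $\pi_j$ be plans with $\sup_jM(\pi_j)<\infty$. Along a subsequence, there exist limits $f_{\pi_j}\to f$ in $C(\mathbb R^d)$, $M(\pi_j)\to m$, and $C(\pi_j)\to c$. Further, for every $\epsilon>0$, there is a plan $\pi$ with*

$$
f_\pi=f,\qquad M(\pi)=m,\qquad C(\pi)\ge c-\epsilon .
$$

*If (H) holds, then we can take $\epsilon=0$.*

*Proof.* The plans $\pi_j$ are tight, and both $\Pi_2(\pi_j)$ and $C(\pi_j)$ are bounded. Along a subsequence, we thus have that $\pi_j\to\gamma$ and $\Pi_2(\pi_j)\to\nu$ weakly, and that $C(\pi_j)\to c$. Then, $M(\pi_j)\to m=\nu(\mathbb S^{p-1})$ and $f_{\pi_j}\to f=\int\phi(\theta,\cdot)\,\mathrm d\nu(\theta)$ pointwise. Since $\operatorname{Lip}(f_{\pi_j})\le\Lambda M(\pi_j)$, this convergence is uniform on compact sets.

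Integrals of nonnegative continuous functions are lower-semicontinuous under weak convergence. Applied to (4) with $\psi\ge0$, this shows that $\gamma$ is a plan and that $\rho=\nu-\Pi_2(\gamma)$ is a nonnegative measure. Applied to (2), it gives

$$
M(\gamma)-2\beta C(\gamma)\le m-2\beta c\qquad\text{for all }\beta>0 .
$$

Letting $\beta\to\infty$, we get that $C(\gamma)\ge c$. If $\rho=0$, then $\pi=\gamma$ has the required properties.

Otherwise, set $r=\rho(\mathbb S^{p-1})$ and let $a(w,\theta)\ge0$ be a Borel function with $\int a(w,\theta)^2\,\mathrm d\mu_0(w)=1$ for all $\theta$, such as $a=1$. The image $\sigma$ of $\mu_0\otimes(\rho/r)$ under

$$
(w,\theta)\mapsto\bigl(w,\sqrt r\,a(w,\theta)\,\theta\bigr)
$$

is a plan with $\Pi_2(\sigma)=\rho$. By (5), the plan $\pi=\gamma\oplus_t\sigma$ satisfies $\Pi_2(\pi)=\nu$, so that $f_\pi=f$ and $M(\pi)=m$. Moreover, $C(\pi)\to C(\gamma)\ge c$ as $t\to0$, which proves the claim for $\epsilon>0$.

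Under (H), we can choose $a(\cdot,\theta)$ as the function $w\mapsto(w^T\theta)^+$ divided by its $L^2(\mu_0)$-norm. Then, $C(\sigma)>0$ and

$$
C(\pi)=C(\gamma)+\sqrt t\,C(\sigma)+O(t)>c
$$

for small $t$. ∎

We call a plan *optimal* if it maximizes $C$ among the plans with the same second marginal. By (2), this is optimality for the quadratic transport cost. Brenier's theorem ([4], see [1, Thm. 6.2.4]) states that, if $\mu_0\in\mathcal P_2(\mathbb R^p)$ is absolutely continuous, then every optimal plan has the form $(\mathrm{Id},U)_\#\mu_0$ for a Borel map $U$.

**Lemma 2.2 (Uniqueness).** *If $\mu_0$ is absolutely continuous, then a convex set of optimal plans has at most one element.*

*Proof.* The midpoint of two elements is concentrated on the graph of a map $U$. Hence, so are the two elements, and both equal $(\mathrm{Id},U)_\#\mu_0$. ∎

The last lemma concerns large scales. If $B$ is the Lipschitz constant of $\phi(\cdot,x)$ on the unit ball, then $\phi(\cdot,x)$ is $Br$-Lipschitz on the centered ball of radius $r$. In particular, $\|\nabla_w\phi(w,x)\|\le B\|w\|$. For $T$ in $\mathcal H=L^2(\mu_0;\mathbb R^p)$, we can thus define the linearized NN

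$$
(AT)(x)=\langle T,\nabla_w\phi(\cdot,x)\rangle_{\mathcal H}.
$$

Given a plan $\pi$ and $\alpha>0$, we write $v=\alpha w+u/\alpha$ and denote by $T_\alpha[\pi]\in\mathcal H$ the conditional expectation of $u$ given $w$. By Jensen's inequality,

$$
\|T_\alpha[\pi]\|_{\mathcal H}^2\le\int\|u\|^2\,\mathrm d\pi=\alpha^2D_\alpha(\pi).\tag{6}
$$

**Lemma 2.3 (Linearization).** *Let $\phi[\mu_0]=0$ and $\alpha_j\to\infty$. If $\pi_j$ are plans such that $\alpha_j^2D_{\alpha_j}(\pi_j)$ is bounded, then $f_{\pi_j}-AT_{\alpha_j}[\pi_j]\to0$ pointwise.*

*Proof.* Fix $x$ and set $g=\phi(\cdot,x)$. At a point $w$ of differentiability, the remainder $R(w,h)=g(w+h)-g(w)-\nabla g(w)^Th$ satisfies $|R(w,h)|\le B(2\|w\|+\|h\|)\|h\|$. Define

$$
\omega_\alpha(w)=\sup_{h\ne0}\Bigl(\frac{|R(w,h)|}{\|h\|}-\alpha\|h\|\Bigr)^+ ,
$$

which is measurable because rational $h$ suffice. For $\alpha>B$, we have that $\omega_\alpha(w)\le2B\|w\|$, and only those $h$ with $\|h\|\le2B\|w\|/(\alpha-B)$ contribute. Hence, $\omega_\alpha(w)\to0$ as $\alpha\to\infty$ by differentiability, and $\|\omega_\alpha\|_{L^2(\mu_0)}\to0$ by dominated convergence.

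Homogeneity gives

$$
g(v)=\alpha^2g(w+u/\alpha^2)=\alpha^2g(w)+\nabla g(w)^Tu+\alpha^2R(w,u/\alpha^2),
$$

and the last term is at most $\omega_\alpha(w)\|u\|+\|u\|^2/\alpha$ in absolute value. We integrate against a plan $\pi$ and use $\int g\,\mathrm d\mu_0=0$ to obtain

$$
\bigl|f_\pi(x)-(AT_\alpha[\pi])(x)\bigr|\le\|\omega_\alpha\|_{L^2(\mu_0)}\|u\|_{L^2(\pi)}+\alpha^{-1}\|u\|_{L^2(\pi)}^2 .\tag{7}
$$

The claim follows from (6). ∎

## 3 Continuity from the Rich to the Kernel Regime

We treat finite scales first and the limit $\alpha\to\infty$ afterwards.

**Finite Scales and the Rich Regime.** A single estimate gives both the existence and the stability of minimizers.

**Proposition 3.1.** *Let $\alpha_j\to\alpha$ in $[0,\infty)$, and let $\pi_j$ be plans with $E_{\alpha_j}(\pi_j)-e_{\alpha_j}\to0$. Along a subsequence, $f_{\pi_j}$ converges in $C(\mathbb R^d)$ to a minimizer $f$ of $J_\alpha$. If (H) holds, then $f=f_\pi$ for a minimizer $\pi$ of $E_\alpha$ with $C(\pi)\ge\lim_jC(\pi_j)$ along this subsequence.*

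*Proof.* For every plan $\pi'$ with finite risk, $E_{\alpha_j}(\pi')\to E_\alpha(\pi')$. Hence, $\limsup_je_{\alpha_j}\le e_\alpha$. It follows that $D_{\alpha_j}(\pi_j)$ is bounded, and so is $M(\pi_j)$. Take the subsequence, $f$, and $\pi$ from Lemma 2.1. By (2) and the lower-semicontinuity of the loss,

$$
J_\alpha(f)\le E_\alpha(\pi)\le\liminf_{j\to\infty}E_{\alpha_j}(\pi_j)+2\lambda\alpha(1+\alpha^2)\epsilon .\tag{8}
$$

The lower limit is at most $e_\alpha$. We conclude by letting $\epsilon\to0$ or, under (H), by taking $\epsilon=0$. ∎

The rich problem, which corresponds to $\alpha=0$, may have many solutions. Proposition 3.1 alone therefore does not give a limit as $\alpha\to0$. The correlation breaks the tie. We set

$$
\mathcal S_\alpha=\operatorname{argmin}E_\alpha\quad\text{for }\alpha>0,\qquad\mathcal S_0=\operatorname{argmax}\{C(\pi):\pi\in\operatorname{argmin}E_0\}.
$$

**Proposition 3.2.** *Let $\mu_0$ be absolutely continuous and satisfy (H). Then, each $\mathcal S_\alpha$ has exactly one element $\pi_\alpha^*$, and $\alpha\mapsto f_{\pi_\alpha^*}$ is continuous from $[0,\infty)$ to $C(\mathbb R^d)$. For $\alpha>0$, the NN $f_{\pi_\alpha^*}$ is the only minimizer of $J_\alpha$.*

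*Proof.* Each $\mathcal S_\alpha$ is convex. Its elements are optimal by (2), because $f_\pi$ and $M(\pi)$ depend only on the second marginal of $\pi$. By Lemma 2.2, it has at most one element.

For $\alpha>0$, Proposition 3.1 with $\alpha_j=\alpha$ and any minimizing sequence shows that $\mathcal S_\alpha$ is nonempty. If $f$ minimizes $J_\alpha$, then (3) allows us to choose this sequence with $f_{\pi_j}=f$. Hence, $f=f_{\pi_\alpha^*}$.

Now, let $0<\alpha_j\to\alpha\in[0,\infty)$ and $\pi_j=\pi^*_{\alpha_j}$. Proposition 3.1 gives a subsequence and a minimizer $\pi$ of $E_\alpha$ with $f_{\pi_j}\to f_\pi$. We claim that $\pi\in\mathcal S_\alpha$, which needs a proof only for $\alpha=0$. By (2),

$$
E_{\alpha_j}=E_0-2\lambda\alpha_jC+\lambda\alpha_j^2(m_0+D_{\alpha_j}).
$$

For any minimizer $\pi'$ of $E_0$, we therefore have that

$$
0\ge E_{\alpha_j}(\pi_j)-E_{\alpha_j}(\pi')\ge2\lambda\alpha_j\bigl(C(\pi')-C(\pi_j)\bigr)-\lambda\alpha_j^2D_{\alpha_j}(\pi').
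$$

Dividing by $\alpha_j$ and passing to the limit, we get that $C(\pi')\le\lim_jC(\pi_j)\le C(\pi)$. Thus, $\pi\in\mathcal S_0$, and this set is nonempty. In all cases, $\pi=\pi_\alpha^*$. Since the sequence $\alpha_j$ was arbitrary, continuity follows. ∎

**Kernel Regime.** Here, we use two assumptions from [11, Sec. 3 and Prop. 3.6]:

$$
\phi[\mu_0]=0,\quad\text{and}\quad\nabla_w\phi(\cdot,x_1),\dots,\nabla_w\phi(\cdot,x_n)\text{ are linearly independent in }\mathcal H.\tag{K}
$$

Write $Zf=(f(x_1),\dots,f(x_n))$. Under (K), the linear map $ZA\colon\mathcal H\to\mathbb R^n$ is onto and thus has a linear right inverse $P$. The kernel objective

$$
E_\infty(T)=\mathcal L(AT)+\lambda\|T\|_{\mathcal H}^2
$$

is then proper, coercive, weakly lower-semicontinuous, and strictly convex. We denote its unique minimizer by $T^*$ and set $f_\infty^*=AT^*$.

For $T\in\mathcal H$, let $\pi_\alpha[T]$ be the image of $\mu_0$ under $w\mapsto(w,\alpha w+T(w)/\alpha)$. For this plan, $u=T(w)$ and $\alpha^2D_\alpha=\|T\|_{\mathcal H}^2$.

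**Proposition 3.3.** *Assume (K). If $\alpha_j\to\infty$ and $f_j$ minimizes $J_{\alpha_j}$, then $f_j\to f_\infty^*$ pointwise.*

*Proof.* We first show that

$$
\limsup_{\alpha\to\infty}e_\alpha\le E_\infty(T^*).\tag{9}
$$

Fix $\epsilon>0$. Let $b_0,\dots,b_n\in\mathbb R^n$ be the vertices of a simplex with $0$ in its interior, so small that $\|Pb_i\|_{\mathcal H}\le\epsilon$. By Lemma 2.3,

$$
Zf_{\pi_\alpha[T^*+Pb_i]}\to Zf_\infty^*+b_i,\qquad i=0,\dots,n .
$$

Barycentric coordinates depend continuously on the vertices. For large $\alpha$, some convex combination $\pi$ of these $n+1$ plans therefore satisfies $Zf_\pi=Zf_\infty^*$. As $D_\alpha$ is affine, we obtain

$$
e_\alpha\le E_\alpha(\pi)\le\mathcal L(f_\infty^*)+\lambda(1+\alpha^{-2})\bigl(\|T^*\|_{\mathcal H}+\epsilon\bigr)^2,
$$

which proves (9).

Next, we choose plans with $f_{\pi_j}=f_j$ and $E_{\alpha_j}(\pi_j)\le e_{\alpha_j}+1/j$, and set $T_j=T_{\alpha_j}[\pi_j]$. By (6),

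$$
\mathcal L(f_j)+\lambda\|T_j\|_{\mathcal H}^2\le\mathcal L(f_j)+\lambda\alpha_j^2D_{\alpha_j}(\pi_j)\le e_{\alpha_j}+1/j .\tag{10}
$$

The right-hand side is bounded by (9). Hence, every subsequence has a further subsequence along which $T_j$ converges weakly to some $T\in\mathcal H$. Along it, $f_j\to AT$ pointwise by Lemma 2.3. Taking the lower limit in (10) gives $E_\infty(T)\le E_\infty(T^*)$. Thus, $T=T^*$, and the whole sequence $f_j$ converges pointwise to $f_\infty^*$. ∎

**Consequences for the Scaling Path.** We can now state the main result.

**Theorem 3.4.** *In the setting of Section 2, the following statements hold.*

*i) Each $J_\alpha$, $\alpha\in[0,\infty)$, has a minimizer. If $\alpha_j\to\alpha<\infty$ and $f_j$ minimizes $J_{\alpha_j}$, then a subsequence of $f_j$ converges in $C(\mathbb R^d)$ to a minimizer of $J_\alpha$. In particular, every family of minimizers is continuous at each scale where the minimizer is unique.*

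*ii) Let $\mu_0$ be absolutely continuous and satisfy (H). Then, $J_\alpha$ has a unique minimizer $f_\alpha^*$ for every $\alpha>0$. Together with the minimizer $f_0^*=f_{\pi_0^*}$ of $J_0$, these form a family that is continuous on $[0,\infty)$ in the uniform norm of every compact subset of $\mathbb R^d$.*

*iii) Assume (K). Then, every family of minimizers satisfies $f_\alpha^*\to f_\infty^*$ pointwise as $\alpha\to\infty$.*

*Proof.* For existence, we apply Proposition 3.1 to a minimizing sequence of $E_\alpha$. For the rest of i), we apply it to plans with $f_{\pi_j}=f_j$ and $E_{\alpha_j}(\pi_j)\le e_{\alpha_j}+1/j$. Parts ii) and iii) are Propositions 3.2 and 3.3. ∎

Theorem 3.4 contains [11, Thm. 3.7]. The statement there mentions only absolute continuity, but it inherits (H) from the uniqueness result [11, Lem. 3.2], and (K) from the standing assumptions and [11, Prop. 3.6]. That proposition also requires each loss to be left- or right-continuous at every point of its domain, which excludes the constraints $f(x_k)=y_k$. Part iii) has no such restriction.

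**Remark 3.5.** Although it is not needed above, $\Gamma$-convergence follows from the same lemmas. For $J_\alpha$ at finite scales, the estimate (8), applied to nearly minimizing plans in (3), is the lower bound, and constant sequences are recovery sequences.

For $\alpha\to\infty$, assume (K). The functionals of [11, Prop. 3.6] are $T\mapsto E_\alpha(\pi_\alpha[T])$, and Lemma 2.3 gives the lower bound $E_\infty$ in the weak topology of $\mathcal H$. For a recovery sequence at $T$, consider the continuous map

$$
b\mapsto ZAT+b-Zf_{\pi_\alpha[T+Pb]}
$$

on the closed unit ball of $\mathbb R^n$. By (7), it tends to $0$ uniformly. For large $\alpha$, Brouwer's theorem thus provides fixed points $b_\alpha\to0$. The plans $\pi_\alpha[T+Pb_\alpha]$ have risk exactly $\mathcal L(AT)$, so that their energies converge to $E_\infty(T)$.

## 4 Role of the Assumptions

We show that absolute continuity alone implies neither the continuity of a family of minimizers nor the kernel limit. The inherited assumptions are therefore a necessary part of the statement.

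**Half-Space Condition.** Let $p=2$, $d=n=1$, and let $\mu_0$ be uniform on $[-1,0]^2$. We take

$$
\phi(w,x)=(1+x)(w_1^+)^2+(1-x)(w_2^+)^2-(w_1^-)^2
$$

and let $\mathcal L$ be the indicator of the constraint $f(0)=1$. Given a plan $\pi$ with $f_\pi(0)=1$, set $q=\int\|v^+\|^2\,\mathrm d\pi\ge1$. Let $\gamma$ be the plan obtained from $\pi$ by replacing $v$ with its coordinatewise minimum with $0$. Then, $f_\gamma=1-q$ and, since $w\le0$ coordinatewise, $D_\alpha(\gamma)+q\le D_\alpha(\pi)$.

For $|s|\le1$, choose a plan $\sigma$ with $\Pi_2(\sigma)=\frac{q+s}2\delta_{(1,0)}+\frac{q-s}2\delta_{(0,1)}$. By (5), the plan $\gamma\oplus_t\sigma$ has the network $1+sx$, and its transport cost tends to $D_\alpha(\gamma)+q$ as $t\to0$. Hence, every function $1+sx$ with $|s|\le1$ minimizes every $J_\alpha$. Without (H), a family of minimizers can thus be discontinuous everywhere.

**Centered Initialization.** Let $\phi(w,x)=\|w\|^2$ and $\mathcal L(f)=f(x_1)^2$, and let $\mu_0$ be a nondegenerate Gaussian with $m_0=1$. All assumptions hold except for $\phi[\mu_0]=0$. The NNs are the constants $s^2$ with $s\ge0$. By (2) and the Cauchy–Schwarz inequality, with equality for $v=sw$,

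$$
J_\alpha(s^2)=s^4+\lambda(1+\alpha^2)(s-\alpha)^2 .
$$

The minimizer solves $2s^3=\lambda(1+\alpha^2)(\alpha-s)$ and therefore diverges as $\alpha\to\infty$.

## 5 Conclusions

We have proved the continuity of the scaling path and its convergence to the rich and kernel regimes without unbalanced optimal transport. The main tool is the identity (5), which restores escaped second moments at no cost in the limit, and with a strict gain under (H). The proof also shows that the rich solution selected by the path is the one that correlates best with the initialization, and that the kernel limit holds for every nonnegative, proper, convex, and lower-semicontinuous loss.

## References

[1] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, Basel, 2005.

[2] G. Anzellotti and S. Baldo. Asymptotic development by Γ-convergence. *Applied Mathematics and Optimization*, 27:105–123, 1993.

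[3] H. Attouch. Viscosity solutions of minimization problems. *SIAM Journal on Optimization*, 6(3):769–806, 1996.

[4] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44(4):375–417, 1991.

[5] L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. In *Advances in Neural Information Processing Systems*, volume 32, 2019.

[6] P. Choné, N. Gozlan, and F. Kramarz. Weak optimal transport with unnormalized kernels. arXiv:2203.16227, 2022.

[7] A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In *Advances in Neural Information Processing Systems*, volume 31, 2018.

[8] V. Laschos and A. Mielke. Geometric properties of cones with applications on the Hellinger–Kantorovich space, and a new distance on the space of probability measures. arXiv:1712.01888, 2017.

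[9] M. Liero, A. Mielke, and G. Savaré. Optimal transport in competition with reaction: The Hellinger–Kantorovich distance and geodesic curves. *SIAM Journal on Mathematical Analysis*, 48(4):2869–2911, 2016.

[10] M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Inventiones Mathematicae*, 211(3):969–1117, 2018.

[11] S. Neumayer, L. Chizat, and M. Unser. On the effect of initialization: The scaling path of 2-layer neural networks. *Journal of Machine Learning Research*, 25(15):1–24, 2024. Statement numbers refer to arXiv:2303.17805.

[12] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.

[13] F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, Cham, 2015.

[14] B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, and N. Srebro. Kernel and rich regimes in overparametrized models. In *Conference on Learning Theory*, pages 3635–3673. PMLR, 2020.
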